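\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Competition in Large Bilateral Oligopolies\\ with Altruistic Gifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks when a market with $n$ altruistic agents, who trade through the Shapley-Shubik mechanism and then make gifts, becomes competitive as $n$ grows. Each agent has a bounded number of altruistic links, preferences over own consumption are quasi-linear, and bounded independent income shocks arrive between trade and gifts. Chains of gifts can stop trade even though nobody cares about more than three others. Call a set of links consistent if its altruism coefficients are nearly ratios of common, bounded welfare weights. If every consistent set can be cut into groups of $o(\log n)$ agents by deleting $o(n)$ links, then mixed equilibria with non-vanishing offers per head exist, and all of them converge to the competitive equilibrium. For classes of networks closed under taking subnetworks, and up to vanishing changes in the coefficients, this condition is also necessary. It holds for planar networks, and almost surely when the coefficients are independent with bounded densities.\\

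\noindent \textit{JEL classification:} C72, D43, D51, D64, D85.

\noindent \textit{Keywords:} Bilateral oligopoly, altruism networks, gifts, competitive limit, neutrality.
\end{abstract}

\section{Introduction}
People who care about each other often give each other money. This paper asks whether a large market remains competitive when its traders do so. The question belongs to a literature on whether markets make concern for others irrelevant. Dubey and Shubik (1985), with a continuum of traders, and Dufwenberg et al (2011), with price takers, show that agents with separable concerns trade as selfish agents would. Sobel (2010) gives conditions for a similar conclusion in auction markets.

Our starting point is Lombardi and Tonin (2018), who introduce altruism and spite in the bilateral oligopoly of Gabszewicz and Michel (1997), a two-commodity version of the game of Shapley and Shubik (1977). They show by an example that altruism between sellers can stop trade, and they leave open whether equilibria become competitive as the economy grows. In their example one seller values money in his rival's hands exactly as much as in his own, so he gains nothing by winning revenue from him. In their model this equality is a coincidence of parameters. Once gifts are allowed, it holds in equilibrium between every donor and recipient.

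We therefore let trade be followed by the gift game of Bourl\`{e}s et al (2017). They show that agents connected by a chain of gifts pool small changes in their incomes, even if they do not care about each other. Bernheim and Bagwell (1988) had argued that family ties would connect almost everybody in this way, and that redistribution, taxes and even prices would then be irrelevant. Their argument assumes that the ties carry gifts. Laitner (1991) questions this assumption in a model of marriage, and Bourl\`{e}s et al (2021) study how well endogenous gifts insure income risk. These papers do not determine which networks are compatible with competition. The difficulty is that gifts depend on incomes, while incomes are chosen by traders who know the network and anticipate the gifts.

We consider economies in which each agent has a bounded number of links, preferences over own consumption are quasi-linear, and each agent receives a bounded independent income shock after trading. The shocks may be arbitrarily small, provided that they do not shrink as the economy grows. Without gifts, such markets become competitive. With gifts, an example shows that an arbitrarily large market may have no trade, although altruism is arbitrarily weak and nobody cares about more than three others.

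Our main result identifies the networks that rule out failures of competition. A set of links can carry gifts simultaneously only if it is \emph{consistent}, in the sense that its coefficients are ratios of common welfare weights. Suppose that every nearly consistent set, with bounded weights, can be cut into groups of $o(\log n)$ agents by deleting $o(n)$ links. Then mixed equilibria with non-vanishing offers per head exist, and all of them converge to the competitive equilibrium (Theorem 1). Suppose instead that the condition fails. Then some subnetworks, after vanishing changes in their coefficients, sustain a cartel in pure strategies in arbitrarily large markets (Theorem 2). The condition is thus necessary and sufficient for classes closed under taking subnetworks, once such changes are allowed.

The logarithm has a simple explanation. The members of a group of size $k$ all draw high shocks with probability $e^{-O(k)}$. If few links leave the group, the windfall cannot be passed on, and incomes are not pooled with the rest of society. When $k=o(\log n)$, this probability is far larger than $1/n$, the order of an agent's influence on the price. The converse is harder. We must extract a subnetwork that pools all incomes with overwhelming probability, although it may contain bottlenecks through which some profiles of shocks cannot pass.

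The condition holds for planar networks, whatever the coefficients. It also holds almost surely, on any networks of bounded degree, when the coefficients are independent with bounded densities (Theorem 3). In that case the neutrality of Bernheim and Bagwell fails in our static model: most agents keep a non-vanishing part of any addition to their income, even if bounded mean incomes are chosen after the coefficients are known.

Several ideas in the proofs come from elsewhere. The comparison of a group's shocks with its boundary goes back to Imry and Ma (1975). Our condition is a logarithmic variant of hyperfiniteness (Elek, 2007). The converse uses weak expanders in the spirit of Koml\'{o}s and Szemer\'{e}di (1996), the connection between expansion of small sets and the spectrum (Arora et al, 2015), and Maurey's sampling argument (Pisier, 1981).

Section 2 sets out the model. Section 3 gives the example, Section 4 states the theorems, and Section 5 concludes. Proofs are in the appendix.

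\section{Mathematical model}
There are two commodities, $x$ and $y$, and a set $I=I^1\cup I^2$ of $n$ agents. A seller $i\in I^1$ holds $x_i^0>0$ units of $x$, and a buyer $i\in I^2$ holds $y_i^0>0$ units of $y$. Agent $i$ maximizes the expectation of
\[
V_i=u_i(x_i,y_i)+\sum_{j\neq i}\gamma_i^ju_j(x_j,y_j),\qquad u_i(x_i,y_i)=U_i\big(y_i+v_i(x_i)\big),
\]
where $\gamma_i^j\geq0$.\footnote{This form of $u_i$ is the usual setting for the rotten kid theorem of Becker (1974); see Bergstrom (1989). As is customary with quasi-linear preferences, final holdings of $y$ are not restricted in sign.} The ordered pair $(i,j)$ is a \emph{link} if $\gamma_i^j>0$, and we then write $\kappa_{ij}=-\ln\gamma_i^j$. The \emph{network} consists of the agents, the links and their coefficients. A \emph{subnetwork} is obtained by deleting links and agents. Components are defined without regard to direction, and $\partial S$ is the set of links with exactly one end in $S\subseteq I$.

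There are three dates. At date 1, each agent offers a quantity $s_i$ between zero and his endowment. Let $A=\sum_{i\in I^1}s_i$ and $B=\sum_{i\in I^2}s_i$. If $A$ or $B$ is zero, everybody keeps his endowment. Otherwise offers are exchanged at the price $p=B/A$, and the value of $y_i+v_i(x_i)$ becomes
\[
\mu_i(s_i,p)=\begin{cases}s_ip+v_i(x_i^0-s_i),&\text{for } i\in I^1,\\ y_i^0-s_i+v_i(s_i/p),&\text{for } i\in I^2.\end{cases}
\]
At date 2, agent $i$ receives $e_i+\xi_i$ further units of $y$, where $e_i$ is his wealth and $\xi_i$ is a shock. His \emph{income} is $m_i=\mu_i+e_i+\xi_i$. At date 3, agents observe all incomes and simultaneously make gifts $t_{ij}\geq0$ of commodity $y$ along their links $(i,j)$. Agent $i$ obtains internal utility $U_i(c_i)$, where
\[
c_i=m_i-\sum_jt_{ij}+\sum_jt_{ji}
\]
is his \emph{consumption}. Everything except the shocks is common knowledge at date 1.

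A \emph{large market} is a sequence of such economies, with $n$ strictly increasing, that satisfies the next three assumptions. The constants in them do not depend on $n$.

\bigskip
\noindent\textbf{Assumption 1} Each agent belongs to at most $d$ links, and $\gamma_i^j\leq\bar\gamma<1$ for all $i\neq j$.

\bigskip
\noindent\textbf{Assumption 2} Each agent's side, endowment, $U_i$ and $v_i$ come from a fixed finite list of kinds, whose population shares converge to positive limits. Each $v_i$ is continuous, strictly increasing and strictly concave on $\mathbb R_+$, and differentiable on $(0,\infty)$. Each $U_i$ is twice continuously differentiable on $\mathbb R$, with $U_i'>0$ and $1/\Lambda\leq-U_i''/U_i'\leq\Lambda$. There are gains from trade: $v_j'(0)>v_i'(x_i^0)$ for some kind of buyer $j$ and some kind of seller $i$, where $v_j'(0)$ may be infinite.

\bigskip
\noindent\textbf{Assumption 3} Wealth satisfies $0\leq e_i\leq\bar e$. The shocks are independent and identically distributed on an interval $[0,\sigma]$, with a density between two positive constants $f_-$ and $f_+$.

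\bigskip
Let $\psi_i=-\ln U_i'$, a function with slope in $[1/\Lambda,\Lambda]$, and let $\pi_i=\psi_i(c_i)$. Since $V_i$ is concave in $i$'s own gifts, gifts form a Nash equilibrium at date 3 if and only if
\begin{equation}\label{gift}
\pi_i-\pi_j\leq\kappa_{ij}\text{ on each link, with equality if }t_{ij}>0.
\end{equation}
Such gifts exist, and consumption is unique and nondecreasing in all incomes (Bourl\`{e}s et al, 2017; see the Proposition in the appendix). Payoffs at date 1 are therefore well defined. An \emph{equilibrium} is a Nash equilibrium of the date 1 game, in pure or mixed strategies.

A price taker affects only his own income, and so he maximizes it as a selfish agent would. Let $s_i(p)$ be the maximizer of $\mu_i(\cdot,p)$. Let $X^s(p)$ and $X^d(p)$ be the resulting supply of and demand for $x$ per head, at the limit shares. Both are continuous, $X^s$ is nondecreasing, and $X^d$ is strictly decreasing where it is positive. By Assumption 2 they cross at a unique \emph{competitive price} $p^*$, with volume $a^*=X^s(p^*)>0$.

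The profile with no offers is always an equilibrium, so convergence can be expected only when the market is in use.

\bigskip
\noindent\textbf{Definition 1} A sequence of strategy profiles is \emph{active} if $\liminf\E A/n>0$ and $\liminf\E B/n>0$. It \emph{converges} if
\[
\frac1n\sum_{i\in I}\E|s_i-s_i(p^*)|\to0.
\]
A large market is \emph{competitive} if it has an active sequence of equilibria and every active sequence of equilibria converges.

\bigskip
Along a convergent sequence the price tends to $p^*$ in probability.

\section{Gifts and the collapse of trade}
We begin by showing that sparse and weak altruism can close a market of any size.

\bigskip
\noindent\textbf{Example}. Fix $\gamma\in(0,1)$ and let $\kappa=-\ln\gamma$. There are $N$ sellers of one kind and $N$ buyers of one kind, all with $U_i(c)=-e^{-c}$. Endowments and valuations are arbitrary, subject to Assumption 2 and to the buyers' $\bar p=v_j'(0)$ being finite. Buyers have no links. Sellers are the vertices of a 3-regular bipartite graph with $|\partial S|\geq|S|/12$ whenever $|S|\leq N/2$.\footnote{Marcus et al (2015) show that there are arbitrarily large 3-regular bipartite graphs with second eigenvalue at most $2\sqrt2$. Their edge expansion is at least $(3-2\sqrt2)/2>1/12$.} Call the two vertex classes rich and poor. Each rich seller puts weight $\gamma$ on each of his three neighbours.

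At prices up to $2\bar p$, a seller's $\zeta_i=\mu_i+\xi_i$ lies in a fixed interval, of length $Z$ say. Let $e_i=0$ for the poor and $e_i=\kappa+72Z$ for the rich. \emph{Then no pure equilibrium has trade, and there is no active sequence of mixed equilibria.}

\bigskip
To see this, let $\bar\zeta$ be the sellers' average of $\zeta_i$. At prices up to $2\bar p$, each set $S$ of sellers satisfies $|\sum_{i\in S}(\zeta_i-\bar\zeta)|\leq12Z|\partial S|$. By Lemma 1 in the appendix, every poor seller then consumes $36Z+\bar\zeta$, and every rich seller consumes $\kappa$ more. So all sellers want to maximize $\bar\zeta$.

In a pure equilibrium with trade the price is at most $\bar p$, or else a buyer would withdraw his bid. The sellers' total revenue is $B$ at any positive total offer. A seller who slightly reduces a positive offer therefore raises $\bar\zeta$, which is a contradiction.

Now consider an active sequence of mixed equilibria. By Hoeffding's inequality, the price is within any fixed distance of $\E B/\E A$, whatever one agent does, outside an event of exponentially small probability. Payoffs are bounded by the Proposition, so this event is negligible. Some buyer has a best reply bounded away from zero, which forces $\limsup\E B/\E A\leq\bar p$. Some seller also has a best reply bounded away from zero. By offering nothing he gains an amount of order $1/N$, which is again a contradiction.

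\section{Competitive networks}
Two features drive the example. The links cannot be cut cheaply, and their coefficients allow all of them to carry gifts at once. The next definition excludes this combination.

\bigskip
\noindent\textbf{Definition 2} A set $H$ of links is \emph{$(M,\eta)$-consistent} if there are numbers $\bar\pi_i\in[-M,M]$ such that
\[
|\kappa_{ij}-(\bar\pi_i-\bar\pi_j)|\leq\eta,\qquad\text{for each }(i,j)\in H.
\]
A sequence of networks with $n\to\infty$ is \emph{fragmented} if for all $M,\delta>0$ there is $\eta>0$ with the following property. For all large $n$, one can delete at most $\delta n$ links from any $(M,\eta)$-consistent set so that each component of the remainder has at most $\delta\ln n$ agents.

\bigskip
When $\eta=0$, consistency says that $\gamma_i^j=e^{\bar\pi_j}/e^{\bar\pi_i}$ on $H$. The concerns in $H$ then agree with the single welfare function $\sum_je^{\bar\pi_j}u_j$. Fragmentation depends on the networks alone. It does not involve valuations, wealth, or who buys and who sells.

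\bigskip
\noindent\textbf{Theorem 1} Every large market whose sequence of networks is fragmented is competitive.

\bigskip
The proof shows that, whatever the offers, the consumption of most agents responds to their own income by much more than it responds to their effect on the price. If gifts were ruled out, this step would be immediate, and the rest of the proof would show that every large market is competitive. The example is therefore due to gifts.

\bigskip
\noindent\textbf{Theorem 2} Let a sequence of networks satisfy Assumption 1 and not be fragmented. Then, for any distribution of shocks allowed by Assumption 3, there is a large market with an active sequence of pure equilibria that does not converge. Its networks are obtained from subnetworks of the given ones by adding agents without links and changing the $\kappa_{ij}$ by amounts that tend to zero uniformly.

\bigskip
Together the theorems give a characterization. Call a class of networks \emph{hereditary} if it is closed under taking subnetworks and adding agents without links. A large market is \emph{close to} the class if its networks arise from members of the class by changes in the $\kappa_{ij}$ that tend to zero uniformly.

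\bigskip
\noindent\textbf{Corollary 1} Let $\mathcal N$ be a hereditary class satisfying Assumption 1 with common $d$ and $\bar\gamma$. Every large market close to $\mathcal N$ is competitive if and only if every sequence in $\mathcal N$ with $n\to\infty$ is fragmented.

\bigskip
This follows at once, because uniformly vanishing changes preserve fragmentation. If we restrict only who may care about whom, no change of coefficients is needed. The \emph{graph} of a network joins two agents when at least one of them cares about the other.

\bigskip
\noindent\textbf{Corollary 2} Let $\mathcal G$ be a class of graphs of bounded degree, closed under taking subgraphs and adding isolated vertices. The following are equivalent.
\begin{itemize}
\item[(a)] Every large market whose graphs lie in $\mathcal G$ is competitive.
\item[(b)] For each $\delta>0$ and all large $n$, every graph in $\mathcal G$ with $n$ vertices can be cut into components of at most $\delta\ln n$ vertices by deleting at most $\delta n$ edges.
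\end{itemize}
If (b) fails, then (a) fails even with all coefficients equal to any given $\gamma\in(0,1)$.

\bigskip
Planar graphs of bounded degree can be cut into components of bounded size by deleting $\delta n$ edges (Lipton and Tarjan, 1980). Hence every planar large market is competitive.

We finally show that independent variation in the coefficients is enough on any graph of bounded degree, including that of the example.

\bigskip
\noindent\textbf{Theorem 3} Fix a sequence of sets of links, with $n$ strictly increasing and at most $d$ links per agent. In each network, let the coefficients be independent, with values in $(0,\bar\gamma]$, $\bar\gamma<1$, and densities at most $\rho$. Almost surely, the sequence is fragmented, and every large market on it has the following properties.
\begin{itemize}
\item[(a)] It is competitive.
\item[(b)] For each bounded interval $J$ and each $\delta>0$ there is $\theta>0$ such that, for all large $n$ and all $z\in J^n$, the following holds at incomes $z+\xi$. For all but $\delta n$ agents, one more unit of own income raises own expected consumption by at least $\theta$.
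\end{itemize}

\medskip
The coefficients are drawn once and are known to the traders. Kinds and wealth may be assigned with full knowledge of them. In the example, by contrast, a seller keeps only the fraction $1/N$ of a small addition to his income.

\section{Concluding remarks}
With gifts, market power does not depend only on how many people an agent cares about. It also depends on how many share his income, and on how reliably they do so. For hereditary classes of sparse networks, and up to vanishing changes in the coefficients, we have shown that competition is guaranteed exactly when nearly consistent sets of links can be cut cheaply into groups of $o(\log n)$ agents.

Some limits of the analysis should be noted. The converse passes to subnetworks, so we do not decide whether a particular large market that is not fragmented is competitive. The equilibria supplied by Theorem 1 may be mixed. Its proof also relies on income risk after trade, on quasi-linearity, and on the absence of spite. Spite is a natural next case, since an agent who shares income with an enemy need not wish to earn more.

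\appendix
\section{Appendix}
The letter $C$ denotes a positive constant that may change from line to line. It may depend on the constants and kinds in Assumptions 1-3 and on any fixed range of incomes or prices, but not on $n$ or on the agent. The proofs rest on four lemmas and a preliminary result. Existence, uniqueness and monotonicity in that result are due to Bourl\`{e}s et al (2017); we prove them together with the estimates that we need.

\bigskip
\noindent\textbf{Proposition} For each $m$ there are gifts satisfying (\ref{gift}). Let $(t,c,\pi)$ and $(t',c',\pi')$ be solutions for $m$ and $m'$.
\begin{itemize}
\item[(i)] $\|\pi-\pi'\|_2^2\leq\Lambda\sum_i(\pi_i-\pi_i')(m_i-m_i')$. In particular, $\pi$ and $c$ are functions of $m$.
\item[(ii)] $\pi$ is nondecreasing in $m$, and $\|\pi-\pi'\|_\infty\leq\Lambda\|m-m'\|_\infty$.
\item[(iii)] If incomes lie in a fixed bounded interval, then $|\pi_i|\leq M$ and $t_{ij}\leq T$, with $M$ and $T$ independent of $n$. Moreover, $|V_i|\leq C$ for all offers and shocks.
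\end{itemize}

\begin{proof}
Conditions (\ref{gift}) are the Kuhn-Tucker conditions for minimizing the convex function $\sum_i\int_0^{c_i}\psi_i+\sum\kappa_{ij}t_{ij}$ over $t\geq0$. A minimum exists because the integrals are bounded below and $\kappa_{ij}>0$.

(i) We have
\[
\sum_i(\pi_i-\pi_i')\big[(m_i-c_i)-(m_i'-c_i')\big]=\sum_{(i,j)}(t_{ij}-t_{ij}')\big[(\pi_i-\pi_j)-(\pi_i'-\pi_j')\big].
\]
Each term on the right is non-negative by (\ref{gift}). Now use $(\pi_i-\pi_i')(c_i-c_i')\geq(\pi_i-\pi_i')^2/\Lambda$.

(ii) Suppose that $\Delta=\max_i(\pi_i'-\pi_i)>0$, and let $S$ be the set of maximizers. By (\ref{gift}), $t$ vanishes on links leaving $S$, and $t'$ vanishes on links entering $S$. Hence
\[
|S|\Delta/\Lambda\leq\sum_{i\in S}(c_i'-c_i)\leq\sum_{i\in S}(m_i'-m_i).
\]
Both claims follow.

(iii) An agent with the largest $\pi_i$ receives nothing, and one with the smallest gives nothing. So all $\pi_i$ lie between $\min_j\psi_j(m_j)$ and $\max_j\psi_j(m_j)$, which gives $M$. Suppose that $t_{ij}>0$. Let $S$ consist of $i$ and all agents from whom a directed chain of positive gifts leads to $i$. Along each gift $\pi$ falls by at least $-\ln\bar\gamma$. Thus chains have bounded length, $|S|\leq C$, and $j\notin S$. As $S$ receives nothing from outside, $t_{ij}\leq\sum_{k\in S}(m_k-c_k)\leq C$.

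Finally, incomes in the game are bounded below, and hence so is consumption. Each $U_i$ is bounded above, because $U_i'$ decays exponentially. Assumption 1 then bounds $V_i$.
\end{proof}

\bigskip
The first lemma gives a condition under which a group pools all its income.

\bigskip
\noindent\textbf{Lemma 1} Consider a group with no links to outsiders and with $U_i(c)=-e^{-c}$. Suppose that $\kappa_{ij}=\bar\pi_i-\bar\pi_j$ on its links. Let $o_i$ be the number of links leaving $i$ minus the number entering $i$, and let
\[
m_i=m_0+\bar\pi_i+t_0o_i+\zeta_i,
\]
with $t_0>0$. Let $\bar\zeta$ be the group's average of $\zeta_i$. If $|\sum_{i\in S}(\zeta_i-\bar\zeta)|\leq t_0|\partial S|$ for every subset $S$, then $c_i=m_0+\bar\pi_i+\bar\zeta$ for each member.

\bigskip
\begin{proof}
By the max-flow min-cut theorem, there are numbers $f_{ij}\in[-t_0,t_0]$ on the links whose net outflow at each $i$ is $\zeta_i-\bar\zeta$. The gifts $t_0+f_{ij}$ are non-negative and yield the stated consumption. Since $\pi_i=c_i$, they satisfy (\ref{gift}) with equality on every link.
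\end{proof}

\bigskip
The second lemma limits pooling. Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate independently redrawn. For a deterministic vector $z$, define agent $i$'s \emph{exposure} by
\[
\theta_i(z)=\E\big|\pi_i(z+\xi)-\pi_i(z+\xi^{(i)})\big|.
\]

\medskip
\noindent\textbf{Lemma 2} Let $J$ be a bounded interval. There are $M$ and $C$ such that the following hold for all $z\in J^n$.
\begin{itemize}
\item[(i)] Raising $z_i$ by $\ell$ within $J$ raises both $\E c_i$ and $\E V_i$ by at least $\ell\theta_i(z)/C$. Lowering it by $\ell$ within $J$ lowers both by at least this amount.
\item[(ii)] Let $\eta,\theta\in(0,1]$ and $\varphi=f_-\sigma/4$. Suppose that every $(M,\eta)$-consistent set can be cut into components of at most $k$ agents by deleting at most $\delta n$ links. Then
\[
\#\{i:\theta_i(z)\leq\theta\}\leq Cn\Big(\delta+\varphi^{-k}\eta^{-2}\sqrt\theta\Big).
\]
\end{itemize}

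\begin{proof}
Take $M$ and $T$ from the Proposition, for incomes in $J+[0,\sigma]$.

(i) Fix the other shocks. Let $g(u)$ be the value of $\pi_i$ at own income $z_i+u$; it is continuous and nondecreasing. Let $F$ be the distribution function of $\xi_i$, and $\xi_i'$ an independent copy. Then
\begin{align*}
\E|g(\xi_i)-g(\xi_i')|&=2\int_0^\sigma F(1-F)\,dg\leq2f_+\int_0^\sigma u\,dg(u),\\
\E[g(\xi_i+\ell)-g(\xi_i)]&=\int\big(F(u)-F(u-\ell)\big)\,dg(u)\geq f_-\int_0^\sigma\min\{u,\ell\}\,dg(u).
\end{align*}
As $\ell$ is bounded, $\min\{u,\ell\}\geq u\ell/C$ on $[0,\sigma]$. So $\E\pi_i$ rises by at least $\ell\theta_i(z)/C$. Nobody's consumption falls, and $U_i'$ is bounded below on the relevant range. This gives the first claim. The second is symmetric, with $\sigma-u$ in place of $u$.

(ii) Let $D=\{i:\theta_i(z)\leq\theta\}$. Obtain $\xi'$ from $\xi$ by independently redrawing all coordinates in $D$, and use primes for the solution at $z+\xi'$. For $i\in D$,
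\[
\E(\pi_i-\pi_i')(\xi_i-\xi_i')=2\,\mathrm{Cov}(\pi_i,\xi_i)\leq\sigma\theta_i(z).
\]
The inequality holds because the equality is also valid when only coordinate $i$ is redrawn. Part (i) of the Proposition now gives
\begin{equation}\label{stable}
\E\|\pi-\pi'\|_2^2\leq\Lambda\sigma\theta n.
\end{equation}

Let $H$ be the set of links with $\pi_i-\pi_j\geq\kappa_{ij}-\eta$. It is $(M,\eta)$-consistent. Choose, as a function of $H$, a partition of $I$ into groups of at most $k$ agents, with at most $\delta n$ links of $H$ between groups. This partition depends on $\xi$ only.

Links outside $H$ carry no gift at $z+\xi$. Let $H'$ be the set of those that carry a gift at $z+\xi'$. On each of them $|\pi_i-\pi_i'|+|\pi_j-\pi_j'|>\eta$, and so
\begin{equation}\label{new}
|H'|\leq2d\eta^{-2}\|\pi-\pi'\|_2^2.
\end{equation}
The change in the income of a group $Q$ equals the change in its consumption plus the change in its net gifts. Therefore
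\begin{equation}\label{budget}
\Big(\Big|\sum_{i\in Q\cap D}(\xi_i'-\xi_i)\Big|-T|H\cap\partial Q|\Big)_+\leq\Lambda\sum_{i\in Q}|\pi_i-\pi_i'|+T|H'\cap\partial Q|.
\end{equation}

Condition on $\xi$. If $\sum_{Q\cap D}\xi_i\leq\sigma|Q\cap D|/2$, consider the event that all redrawn shocks in $Q$ are at least $3\sigma/4$. Otherwise, consider the event that all are at most $\sigma/4$. In either case the event has probability at least $\varphi^k$, and on it the absolute value of the sum on the left of (\ref{budget}) is at least $\sigma|Q\cap D|/4$. The conditional expectation of the left side is thus at least $\varphi^k(\sigma|Q\cap D|/4-T|H\cap\partial Q|)$.

Sum over groups and take expectations. By (\ref{stable}), (\ref{new}) and the Cauchy-Schwarz inequality,
\[
\varphi^k\Big(\frac{\sigma|D|}4-2T\delta n\Big)\leq\Lambda n\sqrt{\Lambda\sigma\theta}+4dT\Lambda\sigma\theta\eta^{-2}n.
\]
This proves the bound.
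\end{proof}

\bigskip
We next adapt the outside agency of Dubey and Shubik (1978). For $\omega\in(0,a^*)$, let $\Gamma^\omega$ be the game in which market incomes are $\mu_i(s_i,P)$, with
\[
P=\frac{\max\{B,\,p^*\omega n\}}{\max\{A,\,\omega n\}}.
\]
The price $P$ lies in a fixed compact subinterval of $(0,\infty)$, and one agent can move it by at most $C/n$.

\bigskip
\noindent\textbf{Lemma 3} Let the networks be fragmented. Consider a sequence of mixed profiles of $\Gamma^\omega$ at which no agent can gain more than $n^{-1/2}$ by deviating. Then the sequence converges. If the profiles are Nash equilibria of $\Gamma^\omega$, then, for each $\epsilon>0$, all but $o(n)$ agents offer within $\epsilon$ of $s_i(p^*)$ with probability one.

\bigskip
\begin{proof}
Let $q=\E P$. Offers are independent, so the Efron-Stein inequality gives $\E|P-q|\leq Cn^{-1/2}$. Each $\mu_i$ is Lipschitz in the price on the relevant interval, uniformly in the offer; for buyers this follows from $xv_i'(x)\leq v_i(x)-v_i(0)$. By the Proposition and Assumption 1, $V_i$ is Lipschitz in $m$ for the maximum norm on the relevant range. Hence, whatever agent $i$ plays against the others' strategies, replacing $P$ by the constant $q$ changes his expected payoff by at most $Cn^{-1/2}$.

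At the constant price, an agent's offer affects only his own income. Write
\[
z_i=\mu_i(s_i,q)+e_i,\qquad\ell_i=\mu_i(s_i(q),q)-\mu_i(s_i,q),
\]
so that $\ell_i\in[0,C]$ is the loss from his offer. Applying Lemma 2(i) to the deviation to $s_i(q)$, conditionally on all offers, gives
\begin{equation}\label{loss}
\E[\ell_i\theta_i(z)]\leq Cn^{-1/2}.
\end{equation}

Apply Lemma 2(ii) with $\theta=n^{-1/4}$, $k=\delta\ln n$, and $\eta$ given by fragmentation. If $\delta\ln(1/\varphi)<1/8$, then $\varphi^{-k}\sqrt\theta\to0$. As $\delta$ can be arbitrarily small,
\begin{equation}\label{few}
\#\{i:\theta_i(z)\leq n^{-1/4}\}=o(n),\quad\text{uniformly over all profiles of offers.}
\end{equation}
By (\ref{loss}) and (\ref{few}), $\sum_i\E\ell_i=o(n)$. Strict concavity and compactness imply that an offer with small loss is close to $s_i(q)$, uniformly in $i$ and $q$. Thus $\sum_i\E|s_i-s_i(q)|=o(n)$.

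It follows that each limit point $\bar q$ of $q$ satisfies
\[
\bar q=\frac{\max\{\bar qX^d(\bar q),\,p^*\omega\}}{\max\{X^s(\bar q),\,\omega\}}.
\]
If $\bar q>p^*$, the numerator is less than $\bar qa^*$ and the denominator is at least $a^*$. If $\bar q<p^*$, the numerator exceeds $\bar qa^*$ and the denominator is at most $a^*$. Both cases are impossible. Hence $q\to p^*$ and the sequence converges.

For the last claim, choose $\epsilon'>0$ such that, for large $n$, a loss below $2\epsilon'$ implies $|s_i-s_i(p^*)|<\epsilon$. By what we have shown, for all but $o(n)$ agents the event
\[
\{\ell_i\leq\epsilon'\text{ and }\theta_i(z)>n^{-1/4}\}
\]
has probability at least $1/2$. For such an agent, compare his strategy conditioned on $\ell_i\leq\epsilon'$ with any offer whose loss is at least $2\epsilon'$. By Lemma 2(i), the former is better in $\Gamma^\omega$ by at least $\epsilon'n^{-1/4}/C-Cn^{-1/2}$, which is positive for large $n$. So the latter is not a best reply.
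\end{proof}

\bigskip
\begin{proof}[Proof of Theorem 1]
Let $\omega=a^*/2$. The game $\Gamma^\omega$ has continuous payoffs and compact strategy sets, so it has a mixed Nash equilibrium (Glicksberg, 1952). Apply Lemma 3 with a small $\epsilon$. For large $n$ we have $A>\omega n$ and $B>p^*\omega n$ with probability one, also after any unilateral deviation. On these profiles $\Gamma^\omega$ coincides with the original game. We have thus found an active sequence of equilibria.

Now take any active sequence of equilibria. Choose $\omega\in(0,a^*)$ with $\E A\geq2\omega n$ and $\E B\geq2p^*\omega n$ for large $n$. By Hoeffding's inequality, $A>\omega n$ and $B>p^*\omega n$, whatever one agent does, outside an event of probability at most $Ce^{-n/C}$. Payoffs are bounded in both games. So no agent can gain more than $Ce^{-n/C}$ by deviating in $\Gamma^\omega$, and Lemma 3 shows that the sequence converges.
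\end{proof}

\bigskip
We turn to the converse. For a network with $N$ agents, write $L=\ln N$ and consider the conditions
\begin{align}
|\partial S|&\geq h|S|&&\text{whenever }|S|\leq L^K,\label{small}\\
|\partial S|&\geq h|S|/L^2&&\text{whenever }|S|\leq N/2.\label{large}
\end{align}
The last lemma shows that such a network can pool independent shocks with high probability.

\bigskip
\noindent\textbf{Lemma 4} For each $h\in(0,1]$ and $d$ there are $K\geq8$ and $C$ with the following property. Let a network with $N$ agents and at most $d$ links per agent satisfy (\ref{small}) and (\ref{large}), and let $\bar\xi$ be its average shock. If $N$ is large, then with probability at least $1-N^{-2}$,
\[
\Big|\sum_{i\in S}(\xi_i-\bar\xi)\Big|\leq C\sigma|\partial S|,\qquad\text{for every }S.
\]

\begin{proof}
There are too many sets for a direct union bound. We show that each large set is close to a member of a much smaller family. Norms are Euclidean, and $1_S$ and $1_i$ are indicator vectors.

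Let $\mathcal L$ be the Laplacian, defined by $\langle f,\mathcal Lf\rangle=\sum_{(i,j)}(f_i-f_j)^2$, and let $W=\mathrm{Id}-\mathcal L/(2d)$. The eigenvalues of $W$ lie in $[0,1]$. If $f$ is supported on at most $L^K$ agents, applying (\ref{small}) to the level sets of $f^2$ gives Cheeger's inequality
\[
h\|f\|^2\leq\sum_{(i,j)}|f_i^2-f_j^2|\leq\langle f,\mathcal Lf\rangle^{1/2}(2d)^{1/2}\|f\|.
\]
Hence $\|Wf\|^2\leq\langle f,Wf\rangle\leq\lambda^4\|f\|^2$, where $\lambda=(1-h^2/(4d^2))^{1/4}$.

Let $r=\lfloor K\ln L/\ln(d+1)\rfloor$. For $j\leq r$, the vector $W^j1_i$ is supported on at most $(d+1)^j\leq L^K$ agents. So $\|W^r1_i\|^2\leq\lambda^{4r}$. Let $\Pi$ be the orthogonal projection on the eigenvectors of $W$ with eigenvalue at least $\lambda$. Then $\|\Pi1_i\|^2\leq\lambda^{2r}$. We can therefore fix $K\geq8$, depending only on $h$ and $d$, so that for large $N$
\begin{equation}\label{spectral}
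\|\Pi1_i\|^2\leq L^{-8},\qquad\|1_S-\Pi1_S\|^2\leq\frac{|\partial S|}{2d(1-\lambda)}.
\end{equation}
The second inequality follows from $\langle1_S,(\mathrm{Id}-W)1_S\rangle=|\partial S|/(2d)$.

Fix $k$ with $L^K<k\leq N/2$, and consider the sets with $|S|=k$ and $|\partial S|=b$. By (\ref{large}) we may suppose that $b\geq hk/L^2$. Let $\nu=\lceil k/(hL^6)\rceil$. If $i_1,\dots,i_\nu$ are drawn independently and uniformly from $S$, then
\[
\E\Big\|\Pi1_S-\frac k\nu\sum_{j=1}^\nu\Pi1_{i_j}\Big\|^2\leq\frac{k^2L^{-8}}\nu\leq b.
\]
Assign to $S$ a tuple for which this squared distance is at most $b$. If $S$ and $S'$ are assigned the same tuple, then (\ref{spectral}) and the triangle inequality give
\begin{equation}\label{near}
|S\,\triangle\,S'|=\|1_S-1_{S'}\|^2\leq Cb.
\end{equation}
Choose one representative set for each tuple that is used. There are at most $e^{\nu L}$ of them, and $\nu L\leq h^2k/L^4$ for large $N$, because $k>L^8$.

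By Hoeffding's inequality, a given representative has $|\sum_{i\in S}(\xi_i-\E\xi_i)|>\sigma b$ with probability at most $2e^{-2b^2/k}\leq2e^{-2h^2k/L^4}$. There are at most $dN^2$ pairs $(k,b)$. The probability that this happens for any representative is thus at most $2dN^2e^{-h^2L^4}$. Outside this event, (\ref{near}) gives
\[
\Big|\sum_{i\in S}(\xi_i-\E\xi_i)\Big|\leq C\sigma|\partial S|
\]
whenever $L^K<|S|\leq N/2$. For smaller sets the same bound follows from (\ref{small}).

Next, $|\bar\xi-\E\xi_i|\leq\sigma/L^2$ outside an event of probability at most $2e^{-2N/L^4}$. By (\ref{large}), we may then replace $\E\xi_i$ by $\bar\xi$. Sets with more than $N/2$ agents are handled by taking complements. The two exceptional probabilities sum to less than $N^{-2}$ for large $N$.
\end{proof}

\bigskip
\begin{proof}[Proof of Theorem 2]
Since the sequence is not fragmented, there are $M$, $\delta\in(0,1]$, a subsequence, and $(M,\eta_n)$-consistent sets $H_n$ with $\eta_n\to0$, such that $H_n$ cannot be cut into components of at most $\delta\ln n$ agents by deleting at most $\delta n$ links. Let $h=\delta/6$ and take $K$ from Lemma 4.

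\emph{The subnetwork.} Use only the links of $H_n$, and start with all agents in one group. As long as some group has $N>\delta\ln n$ members, examine the network induced on it. If a set $S$ violates (\ref{small}) or (\ref{large}), split $S$ off, and charge the deleted links equally to the members of $S$. For large $n$, the set $S$ is always at most half of its group.

A violation of (\ref{small}) costs each member of $S$ less than $h$. An agent pays this at most twice, since afterwards his group has at most $(K\ln\ln n)^K\leq\delta\ln n$ members. A violation of (\ref{large}) costs him less than $h/(\ln N)^2$. His group at least halves each time, so these charges total less than $h\sum_{j\geq1}(j\ln2)^{-2}<4h$. Fewer than $6hn=\delta n$ links are ever deleted.

By the choice of $H_n$, the process must therefore reach a group of $N>\delta\ln n$ agents that satisfies both (\ref{small}) and (\ref{large}). Call it the \emph{pool}. Pass to a subsequence on which $N$ is strictly increasing. On the links of the pool, replace $\kappa_{ij}$ by the difference $\bar\pi_i-\bar\pi_j$ from Definition 2. The change is at most $\eta_n$, so Assumption 1 still holds for large $n$, with a slightly larger $\bar\gamma<1$.

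\emph{The market.} Let $k=\lfloor N/2\rfloor$ and $w(x)=x+(1-e^{-x})/10$, so that $1<w'\leq1.1$. Every agent has a unit endowment and $U_i(c)=-e^{-c}$. The pool consists of $k$ low-cost sellers, with $v_i=w/4$, and $N-k$ high-cost sellers, with $v_i=3w/4$. Add $k$ low-cost sellers and $2k$ buyers with $v_i=2w$, all without links. Assumption 2 holds.

Consider the profile $\hat s$ at which high-cost sellers offer $0$ and everybody else offers $1$. Then $A=B=2k$, so these profiles are active and the price is $1$. They do not converge: convergence would require $p^*=1$, and at that price a high-cost price taker offers $1$. Give zero wealth to agents outside the pool. In the notation of Lemma 1, give members of the pool
\[
e_i=m_0+\bar\pi_i+t_0o_i-\mu_i(\hat s_i,1).
\]
The constant $t_0$ is chosen below, and $m_0$ is then chosen to make wealth non-negative. Neither depends on $N$, so Assumption 3 holds.

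\emph{The equilibrium.} An agent without links maximizes his own income. Against $\hat s$, its derivative in his offer is at least $1-0.275-o(1)$ for a seller and $2-1-o(1)$ for a buyer, throughout $[0,1]$. Offering $1$ is optimal for both when $N$ is large.

Suppose that a member of the pool changes his offer by an amount of absolute value $\Delta\in(0,1]$. Let $g$ be the resulting vector of changes in the pool's market incomes. The price moves by $O(\Delta/N)$, so $\|g\|_1\leq C_0\Delta$ for an absolute constant $C_0$. The pool's revenue is $B(1-k/A)$, whose derivative in $A$ is $Bk/A^2=1/2+o(1)$. Marginal cost is at most $0.275$ for a low-cost seller and at least $0.75$ for a high-cost seller. In either case $\sum_ig_i\leq-\Delta/5$ for large $N$.

By (\ref{large}), $|\partial S|\geq1$ for each non-empty proper subset of the pool. Let $t_0=C\sigma+2C_0$, with $C$ from Lemma 4. On the event of that lemma, Lemma 1 applies both to $\zeta=\xi$ and to $\zeta=\xi+g$. The deviation then lowers every member's consumption by at least $\Delta/(5N)$, and the deviator's utility by at least $\Delta/(CN)$. On the complementary event he gains at most $C\Delta$, by the Proposition. His expected gain is at most
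\[
-(1-N^{-2})\frac\Delta{CN}+\frac{C\Delta}{N^2},
\]
which is negative for large $N$. Hence $\hat s$ is an equilibrium.
\end{proof}

\bigskip
\begin{proof}[Proof of Corollary 2]
Each edge corresponds to at most two links. So (b) implies fragmentation for any coefficients, and Theorem 1 gives (a).

Suppose that (b) fails for $\delta$ along a sequence of graphs. In each, keep only the edges of a maximum cut. Every vertex set retains at least half of its boundary edges, or else switching the sides of all its vertices would enlarge the cut. Summing over the groups of a partition, we see that the remaining graph cannot be cut into components of at most $\delta\ln n$ vertices by deleting at most $\delta n/2$ edges.

Direct all remaining edges from one side to the other and give them coefficient $\gamma$. These links are consistent with $\eta=0$, for $\bar\pi_i\in\{0,-\ln\gamma\}$. The proof of Theorem 2 applies to them with $\eta_n=0$, and it changes no coefficient.
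\end{proof}

\bigskip
\begin{proof}[Proof of Theorem 3]
Each $\kappa_{ij}$ has density at most $\rho$, and we may take $\rho\geq1$. Fix $M\geq1$ and $\delta\in(0,1)$, and let $4\rho\eta\leq1$. If $H$ is $(M,\eta)$-consistent, round each $\bar\pi_i$ to the nearest multiple of $\eta$. There are at most $5M/\eta$ possible values per agent, and the error on each link becomes at most $2\eta$.

Suppose that $H$ touches $k$ agents and has at least $k+\delta n$ links. By independence, it is $(M,\eta)$-consistent with probability at most
\[
(5M/\eta)^k(4\rho\eta)^{k+\delta n}\leq(20M\rho)^n(4\rho\eta)^{\delta n}.
\]
There are at most $2^{dn}$ sets of links. Fix $\eta$ so small that the sum of these probabilities is at most $e^{-n}$. By the Borel-Cantelli lemma, almost surely for all large $n$, the number of links in any $(M,\eta)$-consistent set exceeds the number of agents that it touches by less than $\delta n$.

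Let $H$ be $(M,\eta)$-consistent, and let $r=\lceil1/\delta\rceil$. At most $\delta n$ of its components have more than $r$ agents, and their union is also consistent. Deleting at most $2\delta n$ links therefore turns these components into trees. Root each tree, and repeatedly cut off a smallest subtree, consisting of a vertex and all its descendants, that has at least $r$ agents. This deletes at most $\delta n$ further links and leaves components of at most $dr$ agents.

Thus $H$ can be cut into components of size bounded independently of $n$ by deleting at most $3\delta n$ links. Almost surely this holds for all integers $M$ and rational $\delta$ at once, so the sequence is fragmented. Part (a) follows from Theorem 1.

For part (b), enlarge $J$ so that it contains $J+1$. Lemma 2(ii) bounds the fraction of agents with $\theta_i(z)\leq\theta$ by $C(3\delta+\varphi^{-dr}\eta^{-2}\sqrt\theta)$, uniformly in $z$. This can be made arbitrarily small by choosing first $\delta$ and then $\theta$. By Lemma 2(i), one more unit of income raises the expected consumption of each remaining agent by at least $\theta/C$.
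\end{proof}

\begin{thebibliography}{99}
\bibitem{} Arora S, Barak B, Steurer D (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM} 62, article 42.
\bibitem{} Becker GS (1974). A theory of social interactions. \emph{Journal of Political Economy} 82, 1063-1093.
\bibitem{} Bergstrom TC (1989). A fresh look at the rotten kid theorem and other household mysteries. \emph{Journal of Political Economy} 97, 1138-1159.
\bibitem{} Bernheim BD, Bagwell K (1988). Is everything neutral? \emph{Journal of Political Economy} 96, 308-338.
\bibitem{} Bourl\`{e}s R, Bramoull\'{e} Y, Perez-Richet E (2017). Altruism in networks. \emph{Econometrica} 85, 675-689.
\bibitem{} Bourl\`{e}s R, Bramoull\'{e} Y, Perez-Richet E (2021). Altruism and risk sharing in networks. \emph{Journal of the European Economic Association} 19, 1488-1521.
\bibitem{} Dubey P, Shubik M (1978). The noncooperative equilibria of a closed trading economy with market supply and bidding strategies. \emph{Journal of Economic Theory} 17, 1-20.
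\bibitem{} Dubey P, Shubik M (1985). Perfect competition in strategic market games with interlinked preferences. \emph{Economics Letters} 17, 3-4.
\bibitem{} Dufwenberg M, Heidhues P, Kirchsteiger G, Riedel F, Sobel J (2011). Other-regarding preferences in general equilibrium. \emph{Review of Economic Studies} 78, 613-639.
\bibitem{} Elek G (2007). The combinatorial cost. \emph{L'Enseignement Math\'{e}matique} 53, 225-235.
\bibitem{} Gabszewicz J, Michel P (1997). Oligopoly equilibrium in exchange economies. In Eaton B, Harris R (Eds.), \emph{Trade, Technology and Economics}, 217-240. Cheltenham: Elgar.
\bibitem{} Glicksberg IL (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170-174.
\bibitem{} Imry Y, Ma S (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Physical Review Letters} 35, 1399-1401.
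\bibitem{} Koml\'{o}s J, Szemer\'{e}di E (1996). Topological cliques in graphs II. \emph{Combinatorics, Probability and Computing} 5, 79-90.
\bibitem{} Laitner J (1991). Modeling marital connections among family lines. \emph{Journal of Political Economy} 99, 1123-1141.
\bibitem{} Lipton RJ, Tarjan RE (1980). Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9, 615-627.
\bibitem{} Lombardi M, Tonin S (2018). On trade in bilateral oligopolies with altruistic and spiteful agents. arXiv:1803.03994. Published in \emph{Economic Theory Bulletin}, doi:10.1007/s40505-019-00177-1.
\bibitem{} Marcus AW, Spielman DA, Srivastava N (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics} 182, 307-325.
\bibitem{} Pisier G (1981). Remarques sur un r\'{e}sultat non publi\'{e} de B. Maurey. \emph{S\'{e}minaire d'Analyse Fonctionnelle} 1980-1981, expos\'{e} 5.
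\bibitem{} Shapley L, Shubik M (1977). Trade using one commodity as a means of payment. \emph{Journal of Political Economy} 85, 937-968.
\bibitem{} Sobel J (2010). Markets and other-regarding preferences. Discussion paper, University of California, San Diego.
\end{thebibliography}

\end{document}
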